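# The Cost of Optimizing Quantiles of the Long-Run Reward Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential distributional reinforcement learning describes a policy by $m$ quantiles of its limiting per-step reward distribution, and uses their mean in place of the average-reward. We ask how hard it is to maximize this mean, or any other weighted mean of quantiles, in a known MDP with rewards in $[0,1]$. With equal weights, an average-reward-optimal policy comes within $1/m$ of the maximum. We prove that coming within $(1-\eta)/m$ is NP-hard for every $\eta\in(0,1)$. For arbitrary weights, we define an index $H(\varepsilon)$ that depends on the objective alone, and reach accuracy $6\varepsilon$ with $2^{O(H(\varepsilon)+1)}$ linear programs. A reduction that works for every choice of weights shows that, under Gap-ETH, this exponent is optimal up to a logarithmic factor in the accuracy. Under ETH, a fixed, efficiently computable distortion risk measure can be optimized in time polynomial in the MDP and $1/\varepsilon$ exactly when its distortion has finitely many concave pieces.

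## 1 Introduction

Rojas and Lee (2025a) brought distributional reinforcement learning (RL) to the average-reward setting. Their D2 algorithms learn the quantiles $\theta_1,\dots,\theta_m$ of the limiting per-step reward distribution at levels $\tau_i=(2i-1)/(2m)$, and estimate the average-reward by $\frac1m\sum_i\theta_i$. We call this number the *D2 score*. They leave open how to optimize features of the distribution other than its mean.

For finite $m$, the D2 score is already such a feature. Reweighting the quantiles gives many more, including the standard distortion risk measures. This raises two questions: *which of these objectives can be optimized efficiently?* and *what do the others cost?*

In this work, we answer both with one index, which measures how far the objective is from being concave. We give an algorithm whose running time is exponential in the index. We then show that any objective can encode satisfiability on a number of variables roughly proportional to its index. The main consequences are listed below, omitting polynomial factors.

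| Objective | Additive accuracy | Cost |
|---|---|---|
| D2 score | $1/m$ | one linear program |
| D2 score | $(1-\eta)/m$ | NP-hard |
| D2 score | $\varepsilon\ll 1/m$ | $(1/(m\varepsilon))^{\Theta(m)}$ (Gap-ETH) |
| Distortion with finitely many concave pieces | $\varepsilon$ | $\mathrm{poly}(1/\varepsilon)$ |
| Any other fixed distortion | $\varepsilon$ | not polynomial (ETH) |
| Smooth, non-concave distortion | $\varepsilon$ | $2^{\Theta(1/\sqrt\varepsilon)}$ (Gap-ETH) |

All of the lower bounds hold even when the states are drawn i.i.d.

## 2 Related Work

The closest algorithmic works optimize the conditional value-at-risk (CVaR) of the long-run per-step reward (Xia, Zhang, and Glynn 2023; Rojas and Lee 2025b), which involves a single quantile. Kaya et al. (2026) develop categorical representations for average-reward distributional RL. Quantiles and spectral risk measures of whole-trajectory payoffs are studied by Randour, Raskin, and Sankur (2014), Li, Zhong, and Brandeau (2017), and Bäuerle and Glauner (2021).

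The closest hardness result is due to Jeantet and Spanjaard (2011), who show that maximizing rank-dependent utility in decision trees is NP-hard. That result concerns the worst case over objectives. We are not aware of an earlier classification of individual objectives, or of a sharp approximation threshold for them.

We borrow several techniques. Replacing a separable function by its envelopes on boxes goes back to Falk and Soland (1969), and adaptive dyadic partitions to Birman and Solomyak (1967). Grouping Boolean variables and decoding by plurality are standard in hardness proofs. The $1/(2m)$ error of midpoint quantiles is also known (see Rowland et al. 2023).

## 3 Preliminaries

### 3.1 Average-Reward MDPs

Let $\mathcal M=\langle\mathcal S,\mathcal A,\mathcal R,p\rangle$ be a finite MDP with rational data, rewards $\mathcal R\subset[0,1]$, and encoding length $|\mathcal M|$. Action sets may depend on the state, since they can be padded with duplicates. Policies are stationary and may be randomized. We assume that every policy induces a unichain Markov chain.

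The stationary state-action distributions of policies form the polytope

$$
\mathcal K=\Big\{\mu\ge0:\ \sum_{s,a}\mu(s,a)=1,\quad \sum_a\mu(s',a)=\sum_{s,a,r}\mu(s,a)\,p(s',r\mid s,a)\ \ \forall s'\Big\}.
$$

Indeed, $\mu\in\mathcal K$ is stationary for any policy with $\pi(a\mid s)\propto\mu(s,a)$ on the states of positive mass, and the stationary distribution is unique. The limiting per-step reward distribution of this policy (time-averaged, if the chain is periodic) has survival function

$$
G_\pi(x)=G_\mu(x)=\sum_{s,a}\mu(s,a)\sum_{s',\,r>x}p(s',r\mid s,a).
$$

This function is linear in $\mu$, and is constant in $x$ between consecutive reward values.

### 3.2 Quantile Objectives

A *distortion* is a nondecreasing, right-continuous function $g:[0,1]\to[0,1]$. Following Yaari (1987), it defines the objective

$$
J_g(\pi)=\int_0^1 g(G_\pi(x))\,dx. \tag{1}
$$

The maximum $J_g^*$ is attained, by upper semicontinuity. A policy is *$\varepsilon$-optimal* if $J_g(\pi)\ge J_g^*-\varepsilon$. Accuracies given as input are rational and lie in $(0,1/2]$.

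When a quantile is not unique, we use the largest one:

$$
\theta_\tau=\inf\{x:1-G_\pi(x)>\tau\}=\int_0^1\mathbf 1\{G_\pi(x)\ge1-\tau\}\,dx.
$$

A weighted mean $\sum_iw_i\theta_{\tau_i}$ is therefore $J_g$ with $g(t)=\sum_iw_i\mathbf 1\{t\ge1-\tau_i\}$. The average-reward corresponds to $g(t)=t$, and lower-tail CVaR at level $\alpha$ to $g(t)=(t-1+\alpha)_+/\alpha$. Risk-averse spectral measures correspond to convex $g$.

A *step distortion* is given by a rational *grid* $0=t_0<\dots<t_k=1$ and rational values $g(t_i)$, and is constant on each $[t_i,t_{i+1})$. A *grid interval* is a closed interval with endpoints in the grid. Intervals are *non-overlapping* if their interiors are disjoint.

### 3.3 Complexity Assumptions

Consider 3-CNF formulas with $n$ variables and $M$ clauses.

- **ETH** (Impagliazzo and Paturi 2001). For some $\delta>0$, satisfiability cannot be decided in time $2^{\delta n}\mathrm{poly}(M)$.
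- **Gap-ETH** (Dinur 2016; Manurangsi and Raghavendra 2017). For some $\delta,\gamma>0$, time $2^{\delta n}\mathrm{poly}(M)$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

We also use the hardness of hypergraph vertex cover, in the gap form established by its proof.

**Theorem 3.1** (Dinur et al. 2005). *Fix $k\ge3$ and $\zeta>0$. Given a $k$-uniform hypergraph with positive rational vertex weights summing to one, it is NP-hard to distinguish the case where some vertex cover has weight at most $1/(k-1)+\zeta$ from the case where every vertex cover has weight at least $1-\zeta$.*

## 4 Optimizing the Per-Step Reward Distribution

In this section, we define the index, derive the algorithm, and prove the lower bound.

### 4.1 The Non-Concavity Index

If $g$ is concave, maximizing (1) over $\mathcal K$ is a convex program. We therefore measure the failure of concavity. Let $\mathrm{ch}_{a,b}$ be the affine function that agrees with $g$ at $a$ and $b$. For any distortion and any interval $I$, put

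$$
\mathrm{gap}(I)=\sup\{\mathrm{ch}_{a,b}(t)-g(t):\ a,b\in I,\ a<b,\ a\le t\le b\},
$$

with gap zero for a single point. This is the uniform distance between $g$ and its least concave majorant on $I$.

For a step distortion, the *depth* $\mathrm{dep}[a,b]$ of a grid interval is the largest $\lambda\in[0,g(b)-g(a)]$ such that

$$
g(a+u(b-a))\le g(a)+u\,(g(b)-g(a))-\lambda u(1-u) \tag{2}
$$

whenever $a+u(b-a)$ is a grid point of $[a,b]$. If there is no such $\lambda$, the depth is zero.

When the depth $\lambda$ is positive, (2) holds for every $u\in[0,1]$. This is because the right side is nondecreasing in $u$, while the left side is constant from each grid point up to the next.

**Definition 4.1.** Let $\mathrm{bits}(x)=\lfloor\log_2x\rfloor$ for $x\ge1$, and $\mathrm{bits}(x)=0$ otherwise. For a step distortion, define

$$
H_g(\varepsilon)=\max\sum_j\mathrm{bits}\big(\mathrm{gap}(I_j)/\varepsilon\big),
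\qquad
H_g^-(\varepsilon)=\max\sum_j\mathrm{bits}\big(\mathrm{dep}(I_j)/\varepsilon\big),
$$

where the maxima run over families of non-overlapping grid intervals.

We will use three elementary facts.

**(F1)** For a step distortion, rounding both endpoints of an interval down to the grid does not decrease its gap. To see this, suppose that $\mathrm{ch}_{a,b}(t)>g(t)$. Then $g(b)>g(t)$, so the rounded endpoints still enclose $t$, and the chord at $t$ can only rise.

**(F2)** Both indices, and maximizing families, can be computed in polynomial time. Each gap and depth is determined by values and left limits at grid points, and the maximization is weighted interval scheduling.

**(F3)** If $\|g-\tilde g\|_\infty\le\eta$, then the two objectives differ by at most $\eta$, and their gaps on any interval differ by at most $2\eta$.

The algorithm is governed by $H_g$ and the reduction by $H^-_g$. The following lemma, proved in Appendix A, connects the two.

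**Lemma 4.2.** *For every step distortion and every $\varepsilon\in(0,1/2]$,*

$$
H_g^-(4\varepsilon)\le H_g(\varepsilon)\le H_g^-\!\left(\frac{\varepsilon}{256\log_2(2/\varepsilon)}\right).
$$

### 4.2 A Partition-Based Approach

Fix a step distortion and write $H=H_g(\varepsilon)$. The algorithm guesses a chain of boxes that contains the graph of an optimal survival function, and replaces $g$ by a concave function in each box.

Scan the grid from left to right, and group its points into consecutive *cells* $C_1,\dots,C_N$. Make each cell as large as possible subject to $\mathrm{gap}[\min C_i,\max C_i]<2\varepsilon$. For $i\le j$, put $I_{ij}=[\min C_i,\max C_j]$. The disjoint intervals $I_{12},I_{34},\dots$ each have gap at least $2\varepsilon$, so

$$
N\le2H+1. \tag{3}
$$

Let $h_{ij}$ be the least concave majorant of $g$ on $I_{ij}=[a,b]$, extended by the constant $g(b)$ on $[b,1]$. It is concave and piecewise linear, and it satisfies

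$$
\begin{aligned}
g(t)&\ge h_{ij}(t)-\mathrm{gap}(I_{ij}) &&\text{for all }t\in[a,1],\\
g(t)&\le h_{ij}(t) &&\text{if }t\text{ rounds down to a grid point of }I_{ij}.
\end{aligned}\tag{4}
$$

A *template* is a partition of $[0,1)$ into half-open dyadic intervals $X_1<\dots<X_P$, together with cell indices $j_1\ge i_1\ge j_2\ge i_2\ge\dots\ge j_P\ge i_P$. It defines the problem

$$
\max_{\mu\in\mathcal K}\ \sum_{l=1}^P\int_{X_l}h_{i_lj_l}(G_\mu(x))\,dx
\quad\text{subject to}\quad G_\mu\ge\min C_{i_l}\text{ on }X_l\ \text{ for all }l. \tag{5}
$$

Each integral is a finite sum of concave piecewise linear functions of $\mu$, so (5) is a linear program.

> **Algorithm 1: Template Search**
>
> 1. Compute $H$ and the cells.
> 2. For every template with at most $4H+2$ parts, solve (5) if it is feasible.
> 3. Among the resulting policies, return one with the largest value of $J_g$.

**Theorem 4.3.** *Algorithm 1 returns a $6\varepsilon$-optimal policy. It solves at most $2^{18H_g(\varepsilon)+9}$ linear programs, each of size polynomial in the input length.*

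*Proof.* There are at most $4^P$ dyadic partitions with at most $P$ parts, since they correspond to binary trees. Each has at most $2^{2P+N}$ monotone labelings. Taking $P=4H+2$ and using (3) gives the count. The programs have polynomial size because $H$ is at most the number of grid points times $\log_2(1/\varepsilon)$.

Let $G^*$ be an optimal survival function. For a dyadic interval $X$, round the values of $G^*$ on $X$ down to the grid. Let $i(X)$ and $j(X)$ be the lowest and highest cells that these values meet, and put $I(X)=I_{i(X)j(X)}$.

Let $D$ be the least integer with $2^D\ge H+1$. Start from the $2^D$ dyadic intervals of length $2^{-D}$, which form generation zero. Halve an interval $X$ of generation $k$ whenever

$$
\mathrm{gap}(I(X))\ge2^{k+1}\varepsilon. \tag{6}
$$

The process stops, because gaps are at most one.

We next count the splits. Call an interval *terminal* if it is split but neither of its halves is. Every split interval contains a terminal one. A terminal interval $X$ of generation $k$ lies in $k+1$ split intervals, counting itself, and (6) gives $k+1\le\mathrm{bits}(\mathrm{gap}(I(X))/\varepsilon)$.

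Terminal intervals are disjoint. Each has $i(X)<j(X)$, since a single cell has gap below $2\varepsilon$. For three terminal intervals $X<X'<X''$, monotonicity of $G^*$ gives

$$
i(X)\ge j(X')>i(X')\ge j(X'').
$$

Hence $I(X)$ and $I(X'')$ are disjoint. Taking alternate terminal intervals gives two families that are admissible in Definition 4.1, so there are at most $2H$ splits.

The final partition, labeled by $i(X)$ and $j(X)$, is thus a template with at most $2^D+2H\le\min\{4H+2,\,3\cdot2^D\}$ parts. Each part fails (6), so $|X|\,\mathrm{gap}(I(X))<2^{1-D}\varepsilon$. It follows that

$$
\sum_X|X|\,\mathrm{gap}(I(X))\le6\varepsilon.
$$

The optimal policy is feasible for this template. By the second line of (4), the value of (5) is at least $J_g^*$. By the first line, any optimizer of (5) has $J_g\ge J_g^*-6\varepsilon$. ∎

### 4.3 A Lower Bound for Every Objective

Both of our reductions use the following construction, which we call a *slot MDP*.

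Take non-overlapping rational intervals $[a_j,b_j]\subset[0,1]$ of positive length, numbered $j=1,\dots,K$ from right to left. Take rational lengths $L_j>0$ with sum at most one, and put $x_j=L_1+\dots+L_{j-1}$. Interval $j$ has $n_j\ge1$ *slots*, each of mass $(b_j-a_j)/n_j$. Every slot is owned by a state. An action writes a number $y\in[0,1]$ in each slot that its state owns, and a slot of interval $j$ then pays $x_j+L_jy$.

One further state has a single action and owns the following fixed masses:

- mass $1-b_1$, paying $0$;
- mass $a_j-b_{j+1}$, paying $x_{j+1}$, for each $j<K$;
- mass $a_K$, paying $x_{K+1}$.

The masses sum to one. At each step, the state is drawn independently with probability equal to the total mass that it owns, and states of mass zero are omitted. The reward is the payment of one of that state's masses, drawn in proportion to size. This MDP is irreducible and aperiodic under every policy.

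**Lemma 4.4.** *Let $Y_j$ be the number written in a uniformly chosen slot of interval $j$ when its owner acts according to $\pi$. Then*

$$
J_g(\pi)=(1-x_{K+1})g(0)+\sum_jL_j\int_0^1g\big(a_j+(b_j-a_j)\mathbb P(Y_j>y)\big)\,dy. \tag{7}
$$

*Proof.* Let $x=x_j+L_jy$ with $0\le y<1$. The slots of intervals $j+1,\dots,K$ and the fixed masses at $x_{j+1},\dots,x_{K+1}$ all pay more than $x$, and their total mass is $a_j$. The slots of interval $j$ contribute $(b_j-a_j)\mathbb P(Y_j>y)$ to $G_\pi(x)$. Everything else pays at most $x$. Finally, $G_\pi=0$ on $[x_{K+1},1]$. ∎

**Theorem 4.5.** *Let $g$ be any step distortion, and let $\Psi$ be a 3-CNF formula with $M$ clauses and*

$$
n\le\tfrac12\big(H_g^-(\varepsilon)-\log_2(1/\varepsilon)\big)
$$

*variables. In time polynomial in $1/\varepsilon$ and the input length, one can construct a slot MDP and a number $v$ such that:*

1. *If $\Psi$ is satisfiable, then $J_g^*=v$.*
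2. *From any policy $\pi$, one can compute in polynomial time an assignment that violates at most $12M(v-J_g(\pi))/\varepsilon$ clauses.*

The idea is that the term $\lambda u(1-u)$ in (2) penalizes disagreement among the slots of an interval. The linear term in (2) may be much larger, so we cancel it against a second interval.

*Proof.* Compute a family attaining $H_g^-(\varepsilon)$, and discard the intervals that contribute no bits. Let interval $j$ have depth $\lambda_j$, rise $\Delta_j=g(b_j)-g(a_j)$, and $k_j$ bits. Then

$$
2^{k_j}\varepsilon\le\lambda_j\le\Delta_j\le1.
$$

**Pairing.** Sort the intervals by increasing rise. Consider the two ways of pairing neighbors in this order, starting from the first interval or from the second. Every interval except the last is the first member of a pair in one of these pairings. The last has at most $\log_2(1/\varepsilon)$ bits. Hence, in one pairing, the first members carry at least $n$ bits in total.

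Use that pairing. From now on, $j$ denotes a first member and $j'$ its partner, so $\Delta_j\le\Delta_{j'}$. Divide the variables into groups, with at most $k_j$ variables in group $j$. Encode an assignment $\sigma$ to group $j$ as a binary fraction $y(\sigma)\in[0,1)$. Distinct assignments are then at least $2^{-k_j}$ apart.

Repeating literals if necessary, assume that every clause has three. Let $n_j$ be the number of literal occurrences whose variable lies in group $j$, and discard the pairs with $n_j=0$. Put

$$
L_j=\frac{n_j}{6M},\qquad L_{j'}=L_j\frac{\Delta_j}{\Delta_{j'}}.
$$

Since $\sum_jn_j=3M$, these lengths sum to at most one.

**The MDP.** There is one state for each clause. For each of its three literals, the state owns one slot of the corresponding interval $j$ and one slot of $j'$. An action chooses, separately for each literal, an assignment $\sigma$ to that literal's group. At least one of the three choices must make its literal true. Each choice writes $y(\sigma)$ in its slot of $j$ and $1-y(\sigma)$ in its slot of $j'$. Each state has at most $\varepsilon^{-3}$ actions.

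**The objective.** For a random variable $Y\in[0,1]$ and an independent copy $\tilde Y$,

$$
\int_0^1\mathbb P(Y>y)\,dy=\mathbb EY,
\qquad
\int_0^1\mathbb P(Y>y)\,\mathbb P(Y\le y)\,dy=\tfrac12\mathbb E|Y-\tilde Y|.
$$

Apply (2) to each term of (7). Because $Y_{j'}$ has the law of $1-Y_j$, the linear terms of a pair add up to

$$
L_j\Delta_j\,\mathbb EY_j+L_{j'}\Delta_{j'}(1-\mathbb EY_j)=L_j\Delta_j.
$$

Let $v$ be the sum of these quantities and all the constant terms. It does not depend on the policy. Dropping the nonnegative penalties of the partners gives

$$
v-J_g(\pi)\ge\tfrac12\sum_jL_j\lambda_j\,\mathbb E|Y_j-\tilde Y_j|. \tag{8}
$$

If $\Psi$ is satisfiable, let every state choose according to one satisfying assignment. Each $Y_j$ and $Y_{j'}$ is then deterministic. Since (2) is an equality for $u\in\{0,1\}$, this policy has value $v$. Together with (8), this proves the first claim.

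For the second claim, let $\sigma_j^*$ be a most likely assignment under the law of $Y_j$, and let $p_j$ be its probability. Since $\mathbb P(Y_j=\tilde Y_j)\le p_j$, we have $\mathbb E|Y_j-\tilde Y_j|\ge2^{-k_j}(1-p_j)$. Thus (8) yields

$$
v-J_g(\pi)\ge\frac{\varepsilon}{12M}\sum_jn_j(1-p_j).
$$

The last sum is the expected number of literal occurrences whose chosen assignment differs from the corresponding $\sigma_j^*$. If the combined assignment $(\sigma_j^*)_j$ violates a clause, then every action of that clause has at least one such difference. The sum is therefore at least the number of violated clauses. ∎

**Corollary 4.6.** *Under Gap-ETH, there is a constant $c>0$ with the following property. Let $(g_n,\varepsilon_n)$ be any sequence of step distortions and accuracies, computable in time $2^{o(n)}$, with $1/\varepsilon_n\le2^{o(n)}$.*

1. *If $H^-_{g_n}(\varepsilon_n)\ge n$ for all large $n$, then accuracy $c\varepsilon_n$ for $J_{g_n}$ cannot be reached in time $2^{cn}\mathrm{poly}(|\mathcal M|)$.*
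2. *If $H_{g_n}(\varepsilon_n)\ge n$ for all large $n$, the same holds for accuracy $c\varepsilon_n/\log_2(2/\varepsilon_n)$.*

*Proof.* Given a formula with a large number $n'$ of variables, apply Theorem 4.5 to $(g_n,\varepsilon_n)$ with $n=3n'$. If the formula is satisfiable, a $c\varepsilon_n$-optimal policy yields an assignment that violates at most $12cM$ clauses. The total time is $2^{3cn'+o(n')}\mathrm{poly}(M)$. This contradicts Gap-ETH when $12c<\gamma$ and $3c<\delta$. The second claim follows from the first and Lemma 4.2, after decreasing $c$. ∎

## 5 Results for Specific Objectives

We now apply the general bounds to the D2 score and to fixed risk measures. The logarithm in Lemma 4.2 does not affect any of these results.

### 5.1 The D2 Score

Let $g_m$ be the distortion of the D2 score, with $m$ given in unary. It has jumps of size $1/m$ at the points $1-\tau_i$, and

$$
|g_m(t)-t|\le\frac1{2m}. \tag{9}
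$$

**Theorem 5.1.** *Every average-reward-optimal policy is $(1/m)$-optimal for the D2 score. For every fixed $\eta\in(0,1)$, it is NP-hard to find a policy that is $((1-\eta)/m)$-optimal.*

*Proof.* The first claim follows from (9) and (F3).

For the second, choose $k$ and $\zeta$ in Theorem 3.1 so that $1/(k-1)+\zeta\le\eta/3$. Let the hypergraph have $m$ vertices, with weights $L_1,\dots,L_m$. Vertex $j$ receives the length $L_j$ and the interval $[1-\tau_{j+1},1-\tau_j]$, where $\tau_{m+1}=1$.

Each hyperedge is a state and owns one slot for each of its vertices. An action selects one of these vertices, writes $0$ in its slot, and writes $1$ in the others. An isolated vertex receives a slot in which $1$ is always written.

On each of the chosen intervals, $g_m$ is constant except for a jump of $1/m$ at the right endpoint. So (7) becomes

$$
J_{g_m}(\pi)=v-\frac1m\sum_{j\in U_\pi}L_j,
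$$

where $v$ is a constant and $U_\pi$ is the set of vertices selected with positive probability. The set $U_\pi$ is a vertex cover, and every vertex cover contains some $U_\pi$.

If a cover of weight at most $\eta/3$ exists, then a $((1-\eta)/m)$-optimal policy yields a cover of weight at most $1-2\eta/3<1-\zeta$. This distinguishes the two cases of Theorem 3.1. ∎

Thus, unless P = NP, no polynomial-time method improves by a constant factor on the guarantee obtained by maximizing the average-reward. For finer accuracies, we can determine the exponent up to a constant.

**Corollary 5.2.** *For $\varepsilon\le1/m$, an $\varepsilon$-optimal policy for the D2 score can be found with at most $2^9(6/(m\varepsilon))^{18m}$ linear programs.*

*Conversely, under Gap-ETH, there is $c'>0$ such that the following holds. For any polynomial-time computable integers $k_m$ with $1\le k_{m+1}\le2k_m$, accuracy $c'2^{-k_m}/m$ cannot be reached in time $2^{c'mk_m}\mathrm{poly}(|\mathcal M|)$.*

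*Proof.* By (9), every gap is at most $1/m$. At most $m$ non-overlapping intervals have positive rise. Each of the $m$ grid steps that ends in a jump has gap and depth equal to $1/m$. Hence

$$
H_{g_m}(\varepsilon)=H^-_{g_m}(\varepsilon)=m\cdot\mathrm{bits}\big(1/(m\varepsilon)\big).
$$

The upper bound is Theorem 4.3 applied with $\varepsilon/6$.

For the lower bound, given $n$, take the least $m$ with $mk_m\ge n$, and put $\varepsilon_n=2^{-k_m}/m$. For large $n$ we have $mk_m\le4n$. Since $m\to\infty$, we also have $\log_2(1/\varepsilon_n)=o(n)$. Corollary 4.6 applies, and we may take $c'=c/4$. ∎

### 5.2 Fixed Risk Measures

Call a distortion $g$ *effective* if a step distortion within uniform distance $\eta$ of $g$ can be computed in time $\mathrm{poly}(1/\eta)$. Call it *piecewise concave* if $[0,1]$ can be partitioned into finitely many intervals, possibly single points, on each of which $g$ is concave.

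**Theorem 5.3.** *Assume ETH, and fix an effective distortion $g$. An $\varepsilon$-optimal policy for $J_g$ can be found in time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$ if and only if $g$ is piecewise concave.*

*Proof.* Suppose that $g$ has $k$ concave pieces, and take a step distortion $\tilde g$ within $\varepsilon/2$ of $g$. By (F3), an interval inside one piece has $\tilde g$-gap at most $\varepsilon$, so it contributes no bits. At most $2k$ non-overlapping intervals of positive length contain a dividing point. Hence $H_{\tilde g}(\varepsilon)\le2k\log_2(1/\varepsilon)$. Theorem 4.3 gives a $7\varepsilon$-optimal policy for $J_g$ in polynomial time.

Now suppose that $g$ is not piecewise concave, and let $\mathcal F$ be the family of closed intervals of positive gap. We first show that $\mathcal F$ has arbitrarily many pairwise disjoint members.

If a nonempty family of closed subintervals of $[0,1]$ has at most $K$ pairwise disjoint members, then some $K$ points meet all of its members. To see this, take the infimum $x$ of the right endpoints. The members that miss $x$ lie strictly to its right, and any finite disjoint collection of them can be extended by a member on the left. Induction on $K$ then applies. For $\mathcal F$, such points would divide $[0,1]$ into finitely many concave pieces, which is impossible.

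Fix $K\ge3$, and take $K$ disjoint intervals, each of gap at least some $d>0$. Given a formula with $n$ variables and $M$ clauses, put

$$
\varepsilon=2^{-\lceil4n/K\rceil},\qquad \eta=\frac{\varepsilon}{40M},
$$

and compute a step distortion $\tilde g$ within $\eta$ of $g$.

For large $n$, (F1) and (F3) give $K$ non-overlapping grid intervals of $\tilde g$-gap at least $d/2$. By Lemma A.1, each contains a grid interval whose depth exceeds a positive constant depending only on $d$. Therefore

$$
H^-_{\tilde g}(\varepsilon)\ge K\log_2(1/\varepsilon)-O_K(1),
$$

and Theorem 4.5 applies for all large $n$.

An $\eta$-optimal policy for $J_g$ is $3\eta$-optimal for $J_{\tilde g}$. If the formula is satisfiable, this policy yields an assignment that violates at most $36M\eta/\varepsilon<1$ clauses. A polynomial-time algorithm for $J_g$ would thus decide satisfiability in time $2^{Cn/K}\mathrm{poly}(M)$, with $C$ independent of $K$. For large $K$, this contradicts ETH. ∎

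A continuous convex distortion is piecewise concave exactly when it is piecewise linear. Hence, among risk-averse spectral measures with continuous effective distortions, the tractable ones are precisely the finite mixtures of CVaRs.

The next result gives the cost for smooth distortions. It covers, for example, the mean–Gini objective $\mathbb ER-\frac12\mathbb E|R-\tilde R|$, which corresponds to $g(t)=t^2$.

**Corollary 5.4.** *Let $g\in C^2[0,1]$ be an effective distortion that is not concave. Accuracy $\varepsilon$ can be reached in time $2^{O(1/\sqrt\varepsilon)}\mathrm{poly}(|\mathcal M|)$. Under Gap-ETH, it cannot be reached in time $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(|\mathcal M|)$.*

*Proof.* There is a constant $B$ with $\mathrm{gap}(I)\le B|I|^2$ for every $I$. For a step distortion within $\varepsilon/2$ of $g$, an interval therefore contributes at most

$$
\log_2(1+B|I|^2/\varepsilon)\le2|I|\sqrt{B/\varepsilon}
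$$

bits. Summing and applying Theorem 4.3 gives the upper bound.

For the lower bound, choose an interval $U$ on which $g''\ge2\kappa>0$. Put $\varepsilon_n=\kappa'/n^2$, where $\kappa'\le\min\{1/2,\kappa|U|^2/16\}$ is a positive rational. Let $k=An^2$ for a large integer $A$. Take a step distortion $g^\circ$ within $k^{-3}$ of $g$, and define $\tilde g_n(t)=g^\circ(\lfloor kt\rfloor/k)$ on the grid $\{i/k\}$. For $A$ large enough, $\|g-\tilde g_n\|_\infty\le c\varepsilon_n/4$, where $c$ is the constant of Corollary 4.6.

On a grid interval $[a,b]\subset U$, the function $g$ rises by at least $\kappa(b-a)^2$. At each interior grid point $x$, it lies below its chord by at least $\kappa(x-a)(b-x)$. Both bounds are at least $\kappa k^{-2}$, whereas passing to $\tilde g_n$ costs at most $2k^{-3}$. For large $n$, the $\tilde g_n$-depth of $[a,b]$ is thus at least $\kappa(b-a)^2/2$.

The interval $U$ contains $n$ non-overlapping grid intervals of length at least $|U|/(2n)$. Each has depth at least $2\varepsilon_n$, so $H^-_{\tilde g_n}(\varepsilon_n)\ge n$. A $(c\varepsilon_n/2)$-optimal policy for $J_g$ is $c\varepsilon_n$-optimal for $J_{\tilde g_n}$, and Corollary 4.6 gives the claim. ∎

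## 6 Discussion, Limitations, and Future Work

The quantile representation of Rojas and Lee stores only $m$ numbers, whatever the size of the MDP. We have shown that optimizing a weighted mean of those numbers can nevertheless be hard, and that its cost can be read off from the objective. The hard instances have i.i.d. states, so the difficulty does not come from mixing or exploration.

Our results have several limitations. They concern planning with a known model, and we make no claim about sample complexity or practical performance. The lower bounds are worst-case and conditional on the stated hypotheses. For general weights, the upper and lower bounds differ by a logarithmic factor in the accuracy, and we do not know whether another index removes it. Two natural next steps are a model-free version of Algorithm 1 and an extension to negative weights, which would cover penalties such as the interquartile range.

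## References

Bäuerle, N.; and Glauner, A. 2021. Minimizing Spectral Risk Measures Applied to Markov Decision Processes. *Mathematical Methods of Operations Research*, 94.

Birman, M. S.; and Solomyak, M. Z. 1967. Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73.

Dinur, I. 2016. Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover. ECCC TR16-128.

Dinur, I.; Guruswami, V.; Khot, S.; and Regev, O. 2005. A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover. *SIAM Journal on Computing*, 34(5).

Falk, J. E.; and Soland, R. M. 1969. An Algorithm for Separable Nonconvex Programming Problems. *Management Science*, 15(9).

Impagliazzo, R.; and Paturi, R. 2001. On the Complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2).

Jeantet, G.; and Spanjaard, O. 2011. Computing Rank Dependent Utility in Graphical Models for Sequential Decision Problems. *Artificial Intelligence*, 175.

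Kaya, E. C.; Pourghani, A.; Gupta, V.; and Hashemi, A. 2026. Quotient-Categorical Representations for Bellman-Compatible Average-Reward Distributional Reinforcement Learning. arXiv:2605.11289.

Li, X.; Zhong, H.; and Brandeau, M. L. 2017. Quantile Markov Decision Process. arXiv:1711.05788.

Manurangsi, P.; and Raghavendra, P. 2017. A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs. *ICALP*.

Randour, M.; Raskin, J.-F.; and Sankur, O. 2014. Percentile Queries in Multi-Dimensional Markov Decision Processes. arXiv:1410.4801.

Rojas, J. S.; and Lee, C.-G. 2025a. A Differential Perspective on Distributional Reinforcement Learning. arXiv:2506.03333.

Rojas, J. S.; and Lee, C.-G. 2025b. Burning RED: Unlocking Subtask-Driven Reinforcement Learning and Risk-Awareness in Average-Reward Markov Decision Processes. *Reinforcement Learning Conference*.

Rowland, M.; Tang, Y.; Lyle, C.; Munos, R.; Bellemare, M. G.; and Dabney, W. 2023. The Statistical Benefits of Quantile Temporal-Difference Learning for Value Estimation. *ICML*.

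Xia, L.; Zhang, L.; and Glynn, P. W. 2023. Risk-Sensitive Markov Decision Processes with Long-Run CVaR Criterion. *Production and Operations Management*, 32(12).

Yaari, M. E. 1987. The Dual Theory of Choice under Risk. *Econometrica*, 55(1).

# Technical Appendix

## A Comparing Gap and Depth

This appendix shows that an interval of large gap contains an interval of nearly as large depth, and then deduces Lemma 4.2.

**Lemma A.1.** *Let $g$ be a step distortion, let $I$ be a grid interval, and let $\lambda\in(0,1]$. If every grid subinterval of $I$ has depth at most $\lambda$, then*

$$
\mathrm{gap}(I)\le42\lambda\log_2(2/\lambda).
$$

*Proof.* By (F1) and right-continuity, it suffices to bound $\mathrm{ch}_{a,b}(t)-g(t)$ for grid points $a,b\in I$ and a non-grid point $t\in(a,b)$. We keep $t$ fixed and repeatedly replace $[a,b]$ by a subinterval, tracking

$$
d=\mathrm{ch}_{a,b}(t)-g(t),\qquad u=\frac{t-a}{b-a},\qquad y=g(t)-g(a).
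$$

**One step.** Put

$$
q(x)=\frac{16\lambda(x-a)(b-x)}{(b-a)^2},
$$

so that $0\le q\le4\lambda$ on $[a,b]$. Let $h$ be the least concave function on $[a,b]$ that is at least $g+q$ at the grid points. It is piecewise linear, and the endpoints of its pieces are grid points at which $h=g+q$. Let $[a',b']$ be the piece containing $t$, and define $d',u',y'$ from this interval. Note that $0\le y'\le y$.

We have $h(t)=g(t)+d'+e$, where $e$ is the value at $t$ of the chord of $q$ over $[a',b']$. Thus $0\le e\le q(t)\le16\lambda u$. Concavity gives $h(t)\ge\mathrm{ch}_{a,b}(t)$, so

$$
d\le d'+16\lambda u. \tag{A.1}
$$

If $d'\le10\lambda$, we stop. Otherwise, $g(b')-g(a')\ge d'>\lambda$. At the grid points $x\in[a',b']$, the inequality $g+q\le h$ reads

$$
g(x)\le\mathrm{ch}_{a',b'}(x)-\frac{16\lambda(x-a')(b'-x)}{(b-a)^2}.
$$

The depth of $[a',b']$ is therefore at least

$$
\min\left\{g(b')-g(a'),\ \frac{16\lambda(b'-a')^2}{(b-a)^2}\right\}.
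$$

Since this depth is at most $\lambda$, we obtain $b'-a'\le(b-a)/4$. There are now two cases.

*Case 1: $t-a'>(t-a)/2$.* Then $u'\ge2u$.

*Case 2: $t-a'\le(t-a)/2$.* Since $h(t)-h(a)=y+d'+e\ge0$, concavity gives $h(t)-h(a')\le\frac12(h(t)-h(a))$. Using $h(a')\le g(a')+4\lambda$, we find

$$
y'+d'+e-4\lambda\le\tfrac12(y+d'+e).
$$

Because $d'>10\lambda$, this implies $y'\le y/2-\lambda$.

**Iteration.** Repeat the step with $[a',b']$ in place of $[a,b]$. After $k\ge1$ occurrences of Case 2, we have $0\le y\le2^{-k}-\lambda$. So Case 2 occurs at most $\log_2(1/\lambda)$ times.

These occurrences divide the steps into at most $\log_2(2/\lambda)$ runs. Within a run, the successive values of $u$ at least double and stay in $(0,1)$. Each run is therefore finite, and its values of $u$ sum to at most two. Summing (A.1) over all steps bounds the initial value of $d$ by

$$
10\lambda+32\lambda\log_2(2/\lambda)\le42\lambda\log_2(2/\lambda).\qquad∎
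$$

*Proof of Lemma 4.2.* Taking $u=1/2$ in (2) gives $\mathrm{gap}(I)\ge\mathrm{dep}(I)/4$, which proves the first inequality.

For the second, put $\ell=\log_2(2/\varepsilon)\ge2$. Consider a grid interval that contributes to $H_g(\varepsilon)$, so that its gap $d$ is at least $2\varepsilon$. With $\lambda=d/(256\ell)$,

$$
\log_2(2/\lambda)\le\log_2(256\ell/\varepsilon)=7+\ell+\log_2\ell\le5\ell.
$$

Hence $42\lambda\log_2(2/\lambda)\le210d/256<d$. By Lemma A.1, the interval contains a grid interval of depth greater than $d/(256\ell)$. Making this replacement for each contributing member of a family attaining $H_g(\varepsilon)$ gives $H_g(\varepsilon)\le H_g^-(\varepsilon/(256\ell))$. ∎
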